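# Completing Any Low-rank Matrix at the Gaussian Rate, in Any Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization recovers an $n\times n$ matrix of rank $r\ll n$ from about $6nr$ Gaussian measurements, and from no fewer. Individual entries seem much weaker, and sampling them by leverage scores costs an extra logarithmic factor.

We show that they are no weaker if the selection is adapted to the matrix. For $r\gg\log^{13}n$, *every* rank-$r$ matrix is the unique nuclear norm minimizer given some $(6+o(1))nr$ of its entries. The same holds for its coefficients in *every* orthonormal basis or tight frame. The constant is sharp: for $r\ll n$, each matrix has an orthonormal basis in which $(6-o(1))nr$ coefficients are necessary.

The coefficients are found by a sequential form of leveraged sampling. A second argument shows that $O(nr)$ coefficients suffice in every tight frame, at every rank.

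## 1. Introduction

Chen, Bhojanapalli, Sanghavi and Ward (2015) showed that matrix completion does not need incoherence if the sampling is matched to the matrix. When entries are revealed according to the row and column leverage scores, nuclear norm minimization recovers any $n\times n$ matrix of rank $r$ from $O(nr\log^2n)$ of them.

This raises the question of how far such matching can go. The natural benchmark is a set of independent Gaussian measurements, for which the same convex program has a sharp threshold near $6nr$. Gaussian measurements are dense and rotation invariant, while a prescribed basis may be placed very badly relative to the matrix. *If we may select the measurements, can a prescribed basis ever be worse than Gaussian measurements?*

**In this paper,** we show that to first order it cannot, provided the rank is at least polylogarithmic. We prove the following.

1. For every matrix of such rank and every tight frame, a set of coefficients of size $1+o(1)$ times the Gaussian count guarantees exact recovery (Theorem 2). This includes ordinary matrix completion (Corollary 3). A randomized procedure finds the set with polynomially many matrix operations (Section 4).

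2. At every rank, including rank one, $O(nr)$ coefficients suffice in every tight frame (Theorem 4). In particular, every rank-$r$ quantum state in dimension $n$ is determined among all states by $O(nr)$ Pauli expectation values (Corollary 5).

3. The Gaussian count cannot be lowered. When $r\ll n$, every matrix has an orthonormal basis in which no substantially smaller set works (Theorem 6). The worst basis is thus asymptotically exactly as good as Gaussian measurements (Corollary 7).

The main difficulty is that a dual certificate must satisfy about $2nr$ linear equations. Correcting an approximate certificate with fresh measurements, as the golfing scheme does, loses the constant. We instead maintain a whole Gaussian family of exact certificates and exchange its noise for single measurements, one at a time. The coefficient of each new measurement depends on the noise that remains. At the end, one linear system picks out a member of the family that uses only the selected measurements.

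## 2. Related Work

*Exact completion from random entries.* The dual certificate method is due to Candès and Recht (2009). Gross (2011) introduced the golfing scheme and treated arbitrary bases under an incoherence condition. For uniform sampling of $\mu$-incoherent matrices, the optimal order $\mu nr\log n$ was reached by Hariri (2026a) and Yan et al. (2026).

*Sampling adapted to the matrix.* Kundu (2017) refined the distribution of Chen et al. (2015). Hariri (2026b) determined what exact leverage scores can achieve for $r\ge2$. Up to the cap $n^2$, the cost is $\Theta(nr\log n)$ for independent sampling, and $\Theta(nr\log r)$ for arbitrary nonadaptive designs with an arbitrary decoder.

*Gaussian measurements.* The count (2) below comes from the Gaussian width calculation of Chandrasekaran et al. (2012), and our initial family of certificates is modelled on that calculation. For its sharpness when $r\ll n$, see Donoho et al. (2013) and Amelunxen et al. (2014).

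*Sparsification.* Batson et al. (2012) removed the logarithm from spectral sparsification. Partial coloring and related methods can also preserve linear constraints (Reis and Rothvoss, 2020; Lau et al., 2024; Friedland, 2026). These are the closest results to ours. For the entry basis they can be made to give $O(nr)$ with a large constant, because the entrywise absolute value of the polar factor has spectral norm at most $\sqrt r$. We do not count that special case as a contribution. For bases such as the Pauli basis, the corresponding norm can have order $\sqrt{nr}$, and the argument gives nothing.

*Borrowed techniques.* Drawing according to a residual is the idea of adaptive sampling (Deshpande et al., 2006). The error bounds for volume sampling (Dereziński and Warmuth, 2018) suggested that each exact equation should cost just one measurement. Our exchange step is a Lindeberg argument, with a trace inequality of the kind used by Brailovskaya and van Handel (2024). The proof of Theorem 4 combines the smoothed spectral norm of Allen-Zhu et al. (2015) with the volume argument behind the center-of-gravity method.

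### 2.1 Organization

Section 3 states the results and Section 4 describes the sampling procedure. The proofs are in the appendices, the last of which states the standard facts we use.

## 3. Main Results

Let $M\in\mathbb R^{n_1\times n_2}$ have rank $r\ge1$ and compact SVD $U\Sigma V^\top$. Put $N=n_1+n_2$ and $S=UV^\top$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm.

Matrices $A_1,\dots,A_J$ form a *Parseval frame* $\mathcal A$ if $\sum_k\langle A_k,X\rangle^2=\|X\|_F^2$ for all $X$. Every orthonormal basis is one, as is every tight frame after scaling. For $\Omega\subseteq[J]$, consider the program

$$
\min_X\ \|X\|_*\quad\text{s.t.}\quad \langle A_k,X\rangle=\langle A_k,M\rangle\ \text{ for }k\in\Omega. \tag{1}
$$

**Definition 1 (Selection Number).** The selection number $m(M,\mathcal A)$ is the least size of a set $\Omega$ for which $M$ is the unique solution of (1).

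We compare it with the *Gaussian count*

$$
m_G=d+rw^2,\qquad d=r(N-r),\qquad w=\sqrt{n_1-r}+\sqrt{n_2-r}. \tag{2}
$$

Here $d$ is the number of degrees of freedom, and $rN/2\le d\le m_G\le3d$. For square matrices with $r=o(n)$ we have $m_G=(6+o(1))nr$.

**Theorem 2.** *For each $0<\varepsilon\le1/20$ there is a constant $C_\varepsilon$ with the following property. If $r\ge C_\varepsilon\log^{13}N$, then for every matrix $M$ of rank $r$ and every Parseval frame $\mathcal A$,*

$$
m(M,\mathcal A)\le(1+8\varepsilon)\,m_G .
$$

*Algorithm 1 finds a set of at most this size, together with a certificate of recovery, with probability at least $\varepsilon/2$.*

Taking the matrices $e_ie_j^\top$ as the frame gives a statement about completion.

**Corollary 3.** *If $r/\log^{13}n\to\infty$, every $n\times n$ matrix of rank $r$ is the unique minimum nuclear norm completion of some set of at most $(6+o(1))nr$ of its entries.*

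Three comments are in order.

**(A)** Theorem 2 assumes nothing about coherence, conditioning, or the norms of the individual $A_k$. The certificate can be checked, so repetition makes the failure probability as small as desired.

**(B)** The selection uses $S$, which is more information than the leverage scores. The decoder uses only the selected coefficients. Some extra information is unavoidable, since nonadaptive designs based on the scores alone need order $\min\{n^2,nr\log r\}$ entries (Hariri, 2026b).

**(C)** For the entry basis itself we do not determine the best constant. By Corollary 3 and a count of degrees of freedom, it lies between $2$ and $6$ when $\log^{13}n\ll r\ll n$.

### 3.1 Matrices of Small Rank

The condition on $r$ can be removed at the price of the constant.

**Theorem 4.** *For every matrix $M$ of rank $r\ge1$ and every Parseval frame $\mathcal A$, we have $m(M,\mathcal A)\le20000\,rN$.*

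**Corollary 5.** *Let $\rho$ be a density matrix of rank $r$ on $q$ qubits. There is a set of $O(r2^q)$ Pauli operators whose expectation values distinguish $\rho$ from every other density matrix.*

For randomly chosen Pauli operators, the guarantee of Gross (2011) has an additional factor $q$.

### 3.2 Necessity of the Gaussian Count

A basis has very many subsets of size $m_G$, so one might expect the best of them to beat random measurements. The next result shows that this fails in general.

**Theorem 6.** *For each $0<\varepsilon<1/4$ there is $c_\varepsilon>0$ with the following property. If $1\le r\le c_\varepsilon\min\{n_1,n_2\}$, then for every matrix $M$ of rank $r$ there is an orthonormal basis $\mathcal A$ such that*

$$
m(M,\mathcal A)\ge(1-4\varepsilon)\,m_G .
$$

Together, Theorems 2 and 6 give the following.

**Corollary 7.** *Suppose that $r/\log^{13}N\to\infty$ and $r/\min\{n_1,n_2\}\to0$. Then, uniformly over matrices $M$ of rank $r$,*

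$$
\max_{\mathcal A}\ m(M,\mathcal A)=(2+o(1))\,r\left(n_1+n_2+\sqrt{n_1n_2}\right).
$$

*The maximum may be taken over orthonormal bases or over Parseval frames.*

## 4. A Sequential Sampling Procedure

Let $T=\{UX^\top+YV^\top\}$ be the tangent space at $M$, which has dimension $d$. Let $P_T$ and $P_{T^\perp}$ be the associated orthogonal projections. We also write $\mathcal Ax=\sum_kx_kA_k$, so that $\mathcal A\mathcal A^*=I$.

We may assume $J\le N^4$. Indeed, by Carathéodory's theorem the identity is a nonnegative combination of at most $(n_1n_2)^2$ of the operators $A_k\otimes A_k$, and rescaling a measurement does not change (1).

We seek $W\in T^\perp$ with $\|W\|<1$ such that $S+W$ is a combination of few frame elements. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^J$. The matrix $W(g)=\sigma P_{T^\perp}\mathcal Ag$ typically has norm below one if $\sigma$ is slightly less than $1/w$. The coefficients of $S+W(g)$ can be written as $\sigma(g+R(g))$, which is pure noise plus a residual. The residual has energy $\mathbb E|R(g)|^2=r/\sigma^2+d\approx m_G$. Each draw below removes about one unit of this energy.

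The state consists of a set $\Omega$, a scalar $\sigma>0$, and affine maps

$$
W(g)=W(0)+\dot Wg\in T^\perp,\qquad R(g)=R(0)+\dot Rg\in\mathbb R^J .
$$

The parameters are

$$
\sigma_0=\frac{1-\varepsilon}{\sqrt{w^2+\varepsilon N}},\qquad K=\frac4\varepsilon,\qquad L=\frac{\varepsilon m_G}{8\log N},\qquad P_*=\frac{\varepsilon^2}{100}.
$$

Given a state, put $B_k=\dot We_k$ and $D_k=\dot W\dot R^\top e_k$. Let $\pi$ be the probability vector with $\pi_k$ proportional to $\|B_k\|_F^2+\|D_k\|_F^2+1/J$. Define

$$
P=|R(0)|^2+(1+\varepsilon)\|\dot R\|_F^2,\qquad
\lambda_k=R_k(0)^2+(1+\varepsilon)|\dot R^\top e_k|^2+L\pi_k .
$$

Set $\eta=1/(P+L)$ and $a=\sqrt{1-\eta}$. Then $\sum_k\eta\lambda_k=1$.

> **Algorithm 1: Sequential leveraged sampling**
>
> **Start** with $\Omega=\emptyset$, $\ \sigma=\sigma_0$, $\ W(g)=\sigma_0P_{T^\perp}\mathcal Ag$ and $R(g)=\mathcal A^*(S/\sigma_0-P_T\mathcal Ag)$.
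>
> **While** $P>P_*$, take one of the following steps. Primes denote the new state.
>
> **Refresh,** if $\|\dot R\|>K$. Let $u$ be a top right singular vector of $\dot R$, and sample $\gamma\sim\mathcal N(0,1)$. With $\Gamma(g)=g+(\gamma-\langle u,g\rangle)u$, set
> $$W'(g)=W(\Gamma(g)),\qquad R'(g)=R(\Gamma(g))+\Gamma(g)-g .$$
>
> **Draw,** otherwise. Sample $k$ with probability $\eta\lambda_k$ and add it to $\Omega$. With $\xi(g)=\lambda_k^{-1}R_k(ag)\,e_k-\eta R(ag)$, set
> $$\sigma'=a\sigma,\qquad W'(g)=W(ag+\xi(g)),\qquad R'(g)=aR(ag)+a^{-1}\dot R\,\xi(g).$$
>
> **Output** $\Omega$ and $Y=S+W(g_*)$, where $g_*$ solves $g_*+R(g_*)=0$.

In the entry basis the initial rates are

$$
\lambda_{ij}=(1+\varepsilon)(u_i+v_j-u_iv_j)+S_{ij}^2/\sigma_0^2+L\pi_{ij},
$$

where $u_i=|U^\top e_i|^2$ and $v_j=|V^\top e_j|^2$ are the unnormalized leverage scores. The first term is leveraged sampling without a logarithmic factor, and it accounts for the $d$ in (2). The second accounts for $rw^2$. The third has negligible total mass and keeps each step small.

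## Appendix A. Proof of Theorem 2

We first state the usual optimality condition. We then state three lemmas: the first keeps the certificates exact, the second bounds the number of steps, and the third controls the spectral norm. The theorem is deduced from them before they are proved.

In this appendix $C$ denotes a constant depending only on $\varepsilon$. Since $N\ge2r$, we may assume that $N$ and $L$ are large in terms of $\varepsilon$. We write $\hat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Its largest eigenvalue is $\|Z\|$.

**Optimality Condition.** The following criterion is that of Candès and Recht (2009).

**Proposition 8.** *$M$ is the unique solution of (1) if both conditions below hold.*

1. *The matrices $P_TA_k$, $k\in\Omega$, span $T$.*
2. *Some $Y\in\operatorname{span}\{A_k:k\in\Omega\}$ satisfies $P_TY=S$ and $\|P_{T^\perp}Y\|<1$.*

*Proof.* Let $M+E$ be feasible, so that $\langle Y,E\rangle=0$. The subgradient inequality gives

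$$
\|M+E\|_*-\|M\|_*\ge\langle S,E\rangle+\|P_{T^\perp}E\|_*\ge(1-\|P_{T^\perp}Y\|)\,\|P_{T^\perp}E\|_* .
$$

If the right side vanishes, then $E\in T$, and Condition 1 gives $E=0$. ∎

**Properties of One Step.** Put $\beta=6\varepsilon^{-1}\log N$ and

$$
f(Z)=\operatorname{tr}e^{\beta\hat Z},\qquad \Phi=\mathbb E_g\,f(W(g)).
$$

The function $f$ is convex, and $e^{\beta\|Z\|}\le f(Z)\le Ne^{\beta\|Z\|}$. Jensen's inequality and the symmetry of $g$ give

$$
\max\{\|W(0)\|,\ \mathbb E\|\dot Wg\|\}\le\mathbb E\|W(g)\|\le\beta^{-1}\log\Phi .
\tag{3}
$$

Conditioning on $\langle u,g\rangle$ and applying Jensen's inequality again gives, for every $u$,

$$
\|\dot Wu\|\le2|u|\,\mathbb E\|\dot Wg\|. \tag{4}
$$

**Lemma 9.** *At every stage and for every $g\in\mathbb R^J$,*

$$
S+W(g)-\sigma\mathcal A(g+R(g))\in\operatorname{span}\{A_k:k\in\Omega\}. \tag{5}
$$

In the next two lemmas, expectations are conditional on the current state.

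**Lemma 10.** *A refresh satisfies $\mathbb EP'\le P-1$. A draw satisfies $\mathbb EP'\le(1-\eta+3\eta^2)P$.*

**Lemma 11.** *If $\Phi\le e^\beta$, then either kind of step satisfies $\mathbb E\Phi'\le\left(1+\frac{\varepsilon}{16L}\right)\Phi$.*

**Counting the Steps.** Since $rN\le2d$, the initial value of $P$ satisfies

$$
P_0=r/\sigma_0^2+(1+\varepsilon)d\le(1+4\varepsilon)m_G .
$$

Let $\chi(P)=P+2L\log(1+P/P_*)$. This function is nonnegative and concave, with derivative at least one. For $P\ge P_*$ its derivative is at least $(P+L)/P=1/(\eta P)$. By Lemma 10, each step therefore lowers the expectation of $\chi(P)$ by at least $1-3/L$.

We have $1+P_0/P_*\le N^4$, so $\chi(P_0)\le(1+5\varepsilon)m_G$. Hence the expected number of steps is at most $(1+6\varepsilon)m_G$. By Markov's inequality, the algorithm halts within $(1+8\varepsilon)m_G$ steps with probability at least $\varepsilon$.

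**Controlling the Spectral Norm.** The space $T^\perp$ is a copy of $\mathbb R^{(n_1-r)\times(n_2-r)}$, in which $P_{T^\perp}\mathcal Ag$ is a standard Gaussian matrix. By Fact E1,

$$
\Phi_0\le N\exp(\beta\sigma_0w+\beta^2\sigma_0^2/2)\le2Ne^{\beta(1-\varepsilon)} .
$$

Freeze the process when it halts or when $\Phi$ first exceeds $e^{\beta(1-\varepsilon/2)}$. By Lemma 11, after $\lfloor2m_G\rfloor$ steps the expectation of $\Phi$ is at most $e^{\varepsilon m_G/(8L)}\Phi_0=N\Phi_0$. The probability that the threshold has been exceeded is thus at most $2N^2e^{-\beta\varepsilon/2}=2/N$.

**Validating the Optimality Condition.** With probability at least $\varepsilon-2/N\ge\varepsilon/2$, the algorithm halts with

$$
|\Omega|\le(1+8\varepsilon)m_G,\qquad P\le P_*,\qquad \Phi\le e^{\beta(1-\varepsilon/2)} .
$$

In that case $|R(0)|\le\varepsilon/10$ and $\|\dot R\|\le1/2$. So $I+\dot R$ is invertible and $|g_*|\le\varepsilon/5$. By (5), $Y=S+W(g_*)$ lies in the span of the selected elements. By (3) and (4),

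$$
\|W(g_*)\|\le1-\varepsilon/2+2\varepsilon/5<1 .
$$

This is Condition 2. Next take the linear part of (5) and apply $P_T$. The range of $P_T\mathcal A(I+\dot R)$, which is all of $T$, lies in the span of $\{P_TA_k:k\in\Omega\}$. This is Condition 1, and the theorem follows. ∎

### A.1 Proof of Lemma 9

Initially the expression in (5) is zero. For a refresh, substitute $\Gamma(g)$ for $g$ and use $\Gamma(g)+R(\Gamma(g))=g+R'(g)$. For a draw, substitute $ag+\xi$ for $g$ and use

$$
ag+\xi+R(ag+\xi)=a\,(g+R'(g))+\lambda_k^{-1}R_k(ag)\,e_k .
$$

The last term contributes a multiple of $A_k$, and $k$ now belongs to $\Omega$. ∎

### A.2 Proof of Lemma 10

For a refresh, put $s=|\dot Ru|>4/\varepsilon$. We have

$$
R'(0)=R(0)+\gamma(\dot Ru+u),\qquad \dot R'=\dot R(I-uu^\top)-uu^\top .
$$

Therefore

$$
\mathbb EP'-P\le(s+1)^2-(1+\varepsilon)(s^2-1)=2s+2+\varepsilon-\varepsilon s^2\le-1 .
$$

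For a draw, fix $g$ and average over $k$. This gives

$$
\mathbb E_k\,\xi=0,\qquad \mathbb E_k\,\xi\xi^\top\preceq\eta\operatorname{diag}\big(R_j(ag)^2/\lambda_j\big).
$$

Since $\mathbb E_gR_j(ag)^2\le\lambda_j$, it follows that $\mathbb E_{k,g}\,\xi\xi^\top\preceq\eta I$. The linear part of $\xi$ is also centered in $k$ and obeys the same bound. The cross terms vanish, so with $\theta=a^4+\eta/a^2$,

$$
\mathbb E_{k,g}|R'(g)|^2\le a^2|R(0)|^2+\theta\|\dot R\|_F^2,\qquad
\mathbb E_k\|\dot R'\|_F^2\le\theta\|\dot R\|_F^2 .
$$

Now $P'=\mathbb E_g|R'(g)|^2+\varepsilon\|\dot R'\|_F^2$. Both $a^2$ and $\theta$ are at most $1-\eta+3\eta^2$ when $\eta\le1/2$, which proves the lemma. ∎

### A.3 Proof of Lemma 11

We need a bound on the derivatives of $f$.

**Lemma 12.** *If $j\ge2$ and $\|Z_1\|,\dots,\|Z_j\|\le v$, then*

$$
|f^{(j)}(X)[Z_1,\dots,Z_j]|\le\beta^jv^{j-2}\max_i\operatorname{tr}\big(e^{\beta\hat X}\hat Z_i^2\big).
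$$

*Proof.* Let $H=\beta\hat X$. By Duhamel's formula, the derivative is $\beta^j$ times an average of

$$
\Theta(t)=\operatorname{tr}\big(e^{t_1H}\hat Z_1\cdots e^{t_jH}\hat Z_j\big)
$$

over orderings of the $Z_i$ and over $t$ in the probability simplex. Extend $\Theta$ to complex $z$ with $\sum_iz_i=1$ and $\operatorname{Re}z_i\ge0$. By the three-lines theorem, $\sup_{\operatorname{Re}z=t}|\Theta(z)|$ is log-convex in $t$, so it is largest at a vertex.

At the vertex $t=e_1$, the factors $e^{z_iH}$ with $i\ge2$ are unitary. The Cauchy–Schwarz inequality then gives

$$
|\Theta(z)|\le v^{j-2}\|e^{H/2}\hat Z_1\|_F\,\|\hat Z_je^{H/2}\|_F .
$$

The other vertices follow by cyclicity. ∎

In a refresh, $\Gamma(g)$ is standard Gaussian once we average over $\gamma$, so $\mathbb E\Phi'=\Phi$. Consider now a draw, for which $\|\dot R\|\le K$.

*Size of the step.* By (3) and (4), $\|\dot Wg\|$ is $2$-Lipschitz in $g$ and has mean at most one. Fact E1 gives $\mathbb E\|\dot Wg\|^2\le5$. Hence

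$$
\sum_k\hat B_k^2\preceq5I,\qquad \sum_k\hat D_k^2\preceq K^2\sum_k\hat B_k^2\preceq5K^2I. \tag{6}
$$

For the second bound, fix a vector $y$ and let $Q$ have columns $\hat B_ky$. Then $Q\dot R^\top$ has columns $\hat D_ky$, and $\|Q\dot R^\top\|_F\le K\|Q\|_F$.

Taking traces in (6) shows that the normalizing sum for $\pi$ is at most $3K^2N$. Since $\lambda_k\ge L\pi_k$, the matrices $\tilde B_k=B_k/\sqrt{\lambda_k}$ and $\tilde D_k=D_k/\sqrt{\lambda_k}$ have norm at most

$$
v:=\sqrt{3K^2N/L}\le C\sqrt{(\log N)/r}.
$$

Note that $\sqrt\eta\le v$. Taking $C_\varepsilon$ large makes $\beta^6v$ as small as we wish.

Put

$$
X=W(ag),\qquad x_k=\frac{R_k(ag)}{\sqrt{\lambda_k}},\qquad \zeta=1+\max_k|x_k|,\qquad \psi_k=f''(X)[B_k,B_k]\ge0 .
$$

Each $x_k$ is Gaussian with $\mathbb Ex_k^2\le1$.

*Expansion of the new state.* We have $W'(g)=X+\Delta$, where $\Delta=x_k\tilde B_k-\mathbb E_k[x_k\tilde B_k]$. For fixed $g$,

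$$
\mathbb E_k\Delta=0,\qquad \|\Delta\|\le2v\zeta,\qquad \mathbb E_k\hat\Delta^2\preceq5\eta\zeta^2I .
$$

Expand $f$ in its Taylor series at $X$. Centering can only decrease the mean of the quadratic term, and Lemma 12 bounds the higher terms. Thus

$$
\mathbb E_kf(X+\Delta)\le f(X)+\frac\eta2\sum_kx_k^2\psi_k+10\,\eta\beta^3v\,\zeta^3e^{2\beta v\zeta}f(X). \tag{7}
$$

*Decoupling $x_k$ from $\psi_k$.* Write $x_k=\bar x_k+\langle h_k,g\rangle$, where $h_k=a\dot R^\top e_k/\sqrt{\lambda_k}$. The derivative of $X$ in the direction $h_k$ is $a^2\tilde D_k$. Gaussian integration by parts gives

$$
\mathbb E[x_k^2\psi_k]=\mathbb E[x_k^2]\,\mathbb E\psi_k+a^2\lambda_k\,\mathbb E\big[(\bar x_k+x_k)\,f'''(X)[\tilde B_k,\tilde B_k,\tilde D_k]\big].
$$

We have $|\bar x_k+x_k|\le\zeta$. By Lemma 12, the last term is at most

$$
\beta^3v\,\mathbb E\big[\zeta\operatorname{tr}\big(e^{\beta\hat X}(\hat B_k^2+\hat D_k^2)\big)\big].
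$$

Summing over $k$ and using (6),

$$
\sum_k\mathbb E[x_k^2\psi_k]\le\sum_k\mathbb E\psi_k+C\beta^3v\,\mathbb E[\zeta f(X)]. \tag{8}
$$

*Removing $\zeta$.* We claim that

$$
\mathbb E\big[\zeta^3e^{2\beta v\zeta}f(X)\big]\le C\beta^3\,\mathbb Ef(X). \tag{9}
$$

On the event $\zeta\le8\beta$ this follows from $\beta^2v\le1$. For the complement, note that $\log f(X)$ is $2\beta$-Lipschitz in $g$. Fact E1 gives $\mathbb Ef(X)^2\le e^{8\beta^2}(\mathbb Ef(X))^2$. Also $\mathbb P(\zeta>t)\le2Je^{-(t-2)^2/2}$ for $t\ge2$, and $J\le e^\beta$. For large $\beta$ this implies

$$
\mathbb E\big[\zeta^6e^{4\beta v\zeta};\ \zeta>8\beta\big]\le e^{-8\beta^2}.
$$

The Cauchy–Schwarz inequality now proves (9).

*Expansion of the old state.* Let $g'$ be an independent copy of $g$. Then $W(g)$ has the same law as $X+\sqrt\eta\,\dot Wg'$. In particular $\mathbb Ef(X)\le\Phi$, by Jensen's inequality. Taylor expansion, Lemma 12 and Fact E1 give

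$$
\Phi\ge\mathbb Ef(X)+\frac\eta2\sum_k\mathbb E\psi_k-C\beta^3\eta^{3/2}\,\mathbb Ef(X). \tag{10}
$$

Combining (7)–(10) yields $\mathbb E\Phi'\le(1+C\beta^6v\,\eta)\Phi$. Since $\eta\le1/L$, the lemma holds once $C\beta^6v\le\varepsilon/16$. ∎

## Appendix B. Proof of Theorem 4

We select measurements greedily. The potential is an integral over the Lagrange multipliers of the equations that the certificate must satisfy.

The case $d=1$ is trivial. Otherwise let $T_0=T\cap S^\perp$, of dimension $d_0=d-1$, and set

$$
\kappa=2000\,rN,\qquad b_k=P_{T_0}A_k,\qquad q_k=\kappa N\left(\frac{\|b_k\|_F^2}{d_0}+\frac1J\right).
$$

Then $\sum_kq_k=2\kappa N$.

**A Smoothed Spectral Norm.** With $Z=P_{T^\perp}Y$, define

$$
F(Y)=\kappa\min_{u>\|Z\|}\left\{u+\frac1N\operatorname{tr}(uI-\hat Z)^{-1}\right\}.
$$

This function is smooth and convex, with $F(0)=2\kappa$ and $F(Y)>\kappa\|Z\|$. At the minimizing $u$, the matrix $G=(uI-\hat Z)^{-1}$ satisfies $\operatorname{tr}G^2=N$, and hence $\operatorname{tr}G\le N$. Put

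$$
\Delta_k=\widehat{P_{T^\perp}A_k},\qquad
H_k=\frac{2\kappa}N\operatorname{tr}(G^2\Delta_kG\Delta_k)+4\operatorname{tr}(G\Delta_kG\Delta_k)+\frac{q_k}2 .
$$

If $y^2H_k\le1$, then $\|yG^{1/2}\Delta_kG^{1/2}\|\le1/2$. Expanding the resolvent with $u$ fixed gives, for such $y$,

$$
F(Y+yA_k)+\tfrac12q_ky^2\le F(Y)+y\langle\nabla F(Y),A_k\rangle+y^2H_k. \tag{11}
$$

The same expansion shows that $F''(Y)[A_k,A_k]\le H_k$.

For unit vectors $x,x'$, the functional $Z\mapsto x^\top\hat Zx'$ has Frobenius norm at most one. Thus $\sum_k(x^\top\Delta_kx')^2\le1$. Expanding in an eigenbasis of $G$ gives

$$
\sum_kH_k\le\frac{2\kappa}{N}\operatorname{tr}G^2\operatorname{tr}G+4(\operatorname{tr}G)^2+\kappa N\le7\kappa N. \tag{12}
$$

**The Potential.** Given a list $k_1,\dots,k_t$, with repetitions allowed, write $Y=\sum_iy_iA_{k_i}$. For $\Lambda\in T_0$ define

$$
\varphi_t(\Lambda)=\max_{y\in\mathbb R^t}\left\{\Big\langle\Lambda+\frac\kappa rS,\,Y\Big\rangle-F(Y)-\frac12\sum_iq_{k_i}y_i^2\right\}.
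$$

The maximizer is unique and smooth in $\Lambda$. The function $\varphi_t$ is convex, with gradient $P_{T_0}Y$. From now on $H_k$ is evaluated at the maximizer, as are

$$
\psi_k=\langle\nabla F(Y),A_k\rangle,\qquad z_k=\Big\langle\Lambda+\frac\kappa rS,\,A_k\Big\rangle-\psi_k .
$$

Suppose that we append $k$ to the list. Giving it the coefficient $0$ or $\pm H_k^{-1/2}$ and using (11) shows that

$$
\varphi_{t+1}\ge\varphi_t+\big(|z_k|/\sqrt{H_k}-1\big)_+ . \tag{13}
$$

Let $E_t=\operatorname{span}\{b_{k_1},\dots,b_{k_t}\}$. The maximizer and $\varphi_t$ depend on $\Lambda$ only through its projection on $E_t$. Put

$$
I_t=\int_{E_t}e^{-\varphi_t},\qquad I_0=e^{2\kappa}.
$$

Expectations below refer to the density $e^{-\varphi_t}/I_t$ on $E_t$.

**The First $d_0$ Choices.** Let $\delta_k$ be the distance from $b_k$ to $E_t$, so that $\sum_k\delta_k^2=d_0-t$. By (12), we can choose $k$ with $\delta_k>0$ and

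$$
\mathbb EH_k/\delta_k^2\le7\kappa N/(d_0-t).
$$

Along the new direction of $E_{t+1}$, $z_k$ is affine with slope $\pm\delta_k$ and $H_k$ is constant. Integrating in that direction and using (13) gives $I_{t+1}\le I_t\cdot2e\,\mathbb E\sqrt{H_k}/\delta_k$. After $d_0$ choices we have $E_t=T_0$ and, since $d_0!\ge(d_0/e)^{d_0}$,

$$
I_{d_0}\le e^{2\kappa}\big(28e^3\kappa N/d_0\big)^{d_0/2}. \tag{14}
$$

**The Later Choices.** We show that each further choice can achieve $I_{t+1}\le\frac45I_t$.

Let $\mathcal H$ be the Hessian in $y$ of $F(Y)+\frac12\sum_iq_{k_i}y_i^2$, and let $\mathcal By=\sum_iy_ib_{k_i}$. When $\Lambda$ moves in a direction $\Xi$, the maximizer moves with velocity $\dot y=\mathcal H^{-1}\mathcal B^*\Xi$. Thus $\nabla^2\varphi_t=\mathcal B\mathcal H^{-1}\mathcal B^*\succ0$, and

$$
\varphi_t''[\Xi,\Xi]=\dot y^\top\mathcal H\dot y\ge F''[\dot Y,\dot Y].
$$

By the Cauchy–Schwarz inequality,

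$$
(\partial_\Xi\psi_k)^2=F''[\dot Y,A_k]^2\le H_k\,\varphi_t''[\Xi,\Xi].
$$

Fact E5 therefore gives $\operatorname{Var}\psi_k\le\mathbb EH_k$.

Both $\Lambda$ and $\nabla F$ are orthogonal to $S$. Parseval's identity and (12) give

$$
\sum_k(\mathbb Ez_k)^2\ge\kappa^2/r\ge256\sum_k\mathbb EH_k .
$$

Choose $k$ with $|\mathbb Ez_k|\ge16\sqrt{\mathbb EH_k}$. Suppose that $\mathbb Ez_k>0$; the other case is symmetric. By Fact E4 and the inequalities of Chebyshev and Markov, the following hold together with probability at least $1/e-1/8$:

$$
\langle\Lambda-\mathbb E\Lambda,A_k\rangle\ge0,\qquad |\psi_k-\mathbb E\psi_k|\le4\sqrt{\mathbb EH_k},\qquad H_k\le16\,\mathbb EH_k .
$$

On this event $z_k\ge3\sqrt{H_k}$. By (13),

$$
I_{t+1}/I_t\le1-(1/e-1/8)(1-e^{-2})<4/5 .
$$

**Extracting the Certificate.** Stop at $m=10\kappa$. Since $\varphi_m$ is convex and $I_m<\infty$, it attains its minimum. Its Hessian is bounded by the fixed operator $\sum_ib_{k_i}\otimes b_{k_i}/q_{k_i}$, whose trace is at most $md_0/(\kappa N)$. A Gaussian integral and the AM–GM inequality give

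$$
I_m\ge e^{-\min\varphi_m}(2\pi\kappa N/m)^{d_0/2}.
$$

Comparing with (14) and using $d_0\le\kappa/2000$,

$$
\min\varphi_m\ge(m-d_0)\log\frac54-2\kappa-\frac{d_0}2\log\frac{90m}{d_0}>0 .
$$

At the minimum $P_{T_0}Y=0$, so $P_TY=\tau S$ for some $\tau$. Positivity of $\varphi_m$ gives

$$
\kappa\tau>F(Y)>\kappa\|P_{T^\perp}Y\| .
$$

Hence $\tau>0$, and $Y/\tau$ satisfies Condition 2 of Proposition 8. The span of the selected $P_TA_k$ contains $S$ and projects onto $T_0$, which gives Condition 1. ∎

## Appendix C. Proof of Corollary 5

Represent a Hermitian matrix $X+iY$ by the real matrix $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$. This doubles ranks, nuclear norms and inner products. Normalize the images of the Pauli operators, extend them to an orthonormal basis, and apply Theorem 4 to the image of $\rho$.

The added basis elements are orthogonal to the image of every Hermitian matrix. A density matrix that agrees with $\rho$ on the selected Pauli operators is therefore feasible for (1). It has the same nuclear norm as $\rho$, so it equals $\rho$. ∎

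## Appendix D. Proof of Theorem 6

We construct a basis in which the two terms of $m_G=d+rw^2$ must be paid separately.

Assume $n_1\le n_2$. Put $p_i=n_i-r$ and $\ell=p_1p_2=\dim T^\perp$. Taking $c_\varepsilon$ small makes $p_1$ as large, and $m_G/\ell$ as small, as we wish. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\ell+1}$ onto $\mathbf 1^\perp$.

**Lemma 13.** *There is a linear isometry $Q:\mathbf 1^\perp\to T^\perp$ such that*

$$
\|Q\Pi y\|\ge(1-\varepsilon)\frac w{\sqrt\ell}\,|\Pi y|
$$

*for every $y$ with at most $m_G$ nonzero coordinates.*

*Proof.* If $p_1/p_2\le\varepsilon^2$, every isometry works, because $\|X\|\ge\|X\|_F/\sqrt{p_1}$ on $T^\perp$.

Otherwise let $\mathcal K=\{X\in T^\perp:\|X\|\le(1-\varepsilon)w/\sqrt\ell\}$. Let $X$ be uniform on the Frobenius unit sphere of $T^\perp$, with singular values $s_i$. Then

$$
\operatorname{dist}(X,\mathcal K)^2=\frac1{p_1}\sum_i\Big(\sqrt{p_1}\,s_i-(1-\varepsilon)\big(1+\sqrt{p_1/p_2}\big)\Big)_+^2 .
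$$

By Fact E3 and compactness of $[\varepsilon^2,1]$, the median of this distance is at least $4c$ for large $p_1$, where $c=c(\varepsilon)>0$. By Fact E2, the distance is at most $2c$ with probability at most $2e^{-c^2\ell}$.

Let $s=\lfloor m_G\rfloor$. The vectors $\Pi y$ in question lie in $\binom{\ell+1}s$ subspaces of dimension at most $s$. The unit spheres of these subspaces have a $c$-net of total size at most $\binom{\ell+1}s(3/c)^s$. This is at most $e^{c^2\ell/2}$ when $s/\ell$ is small.

With positive probability, a uniformly random isometry therefore keeps every net point at distance more than $2c$ from $\mathcal K$. Such an isometry maps all of these unit vectors outside $\mathcal K$. ∎

Choose an orthonormal basis $S_0,\dots,S_{d-1}$ of $T$ such that $\langle S_i,S\rangle\ne0$ for all $i$, and such that $\tau=\langle S_0,S\rangle$ satisfies $\tau^2\ge(1-\varepsilon)r$. Let $\mathcal A$ consist of $S_1,\dots,S_{d-1}$ together with

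$$
A_k=\frac{S_0}{\sqrt{\ell+1}}+Q\Pi e_k,\qquad k=1,\dots,\ell+1 .
$$

The $A_k$ form an orthonormal basis of $\mathbb RS_0\oplus T^\perp$, so $\mathcal A$ is an orthonormal basis of the whole space.

Suppose that $M$ solves (1). Then the span of the selected elements contains a subgradient of the nuclear norm at $M$. This subgradient has the form $S+W$ with $W\in T^\perp$ and $\|W\|\le1$. Its coefficient on each $S_i$ is nonzero, so all of $S_1,\dots,S_{d-1}$ are selected.

Let $y$ be its vector of coefficients on the $A_k$, and let $s$ be the number of nonzero coordinates of $y$. We may assume $s\le m_G$. Since $\sum_ky_k=\tau\sqrt{\ell+1}$, the Cauchy–Schwarz inequality gives

$$
|\Pi y|^2=|y|^2-\tau^2\ge\tau^2\,\frac{\ell-s}s .
$$

Now $W=Q\Pi y$, so Lemma 13 yields

$$
1\ge\|W\|^2\ge(1-\varepsilon)^3\Big(1-\frac s\ell\Big)\frac{rw^2}s .
$$

For small $c_\varepsilon$ we conclude that

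$$
|\Omega|\ge d-1+(1-\varepsilon)^4rw^2\ge(1-4\varepsilon)m_G .\qquad∎
$$

## Appendix E. Standard Inequalities

Facts E1 and E2 can be found in Ledoux (2001) and Davidson and Szarek (2001).

**E1.** If $h$ is $\alpha$-Lipschitz and $g$ is standard Gaussian, then $\operatorname{Var}h(g)\le\alpha^2$ and $\mathbb Ee^{t(h(g)-\mathbb Eh(g))}\le e^{t^2\alpha^2/2}$ for all $t$. A standard Gaussian $p_1\times p_2$ matrix has expected spectral norm at most $\sqrt{p_1}+\sqrt{p_2}$.

**E2.** A $1$-Lipschitz function on the unit sphere of $\mathbb R^\ell$ falls at least $t$ below its median with probability at most $2e^{-\ell t^2/4}$.

**E3** (Marchenko and Pastur, 1967). Let $p_1\to\infty$ and $p_1/p_2\to\gamma\in(0,1]$. Divide the singular values of a standard Gaussian $p_1\times p_2$ matrix by $\sqrt{p_2}$. Their empirical law converges in probability to a law whose support has right endpoint $1+\sqrt\gamma$.

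**E4** (Grünbaum's inequality; Lovász and Vempala, 2007). Under a log-concave density, a linear functional is at least its mean with probability at least $1/e$.

**E5** (Brascamp and Lieb, 1976). Let a density be proportional to $e^{-\varphi}$, with $\varphi$ smooth and $\nabla^2\varphi\succ0$. Then every smooth square-integrable $\psi$ satisfies $\operatorname{Var}\psi\le\mathbb E\langle\nabla\psi,(\nabla^2\varphi)^{-1}\nabla\psi\rangle$.
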